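# Spurious Fixed Points and a Sharp Sample Threshold for Global Convergence of EM Algorithm in Mixed Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the Expectation-Maximization (EM) algorithm, run on one fixed sample, converges from almost every initialization for symmetric two-component Mixed Linear Regression (2MLR) with unknown mixing weights. Let the sample size $n$ and the dimension $d$ grow with $n/d\to\alpha$, and let $\eta$ be the signal-to-noise ratio (SNR). For large $\alpha$ and $\eta$ there is a sharp transition at
$$n=(1+o(1))\,I_\star^{-1}\,d\,\eta^2\ln\eta ,$$
where $I_\star\approx0.034$ is explicit. Above it, the likelihood has no spurious local maximum, and EM converges to a neighborhood of the ground truth from almost every start. Below it, with high probability there are $\exp\{d[\frac12\ln\alpha-I_\star\alpha/\eta^2+o(\ln\alpha)]\}$ spurious local maxima, and as many open regions that EM cannot leave. Thus cleaner data require more samples. In the noiseless setting, where EM is alternating minimization for real phase retrieval, the number of attracting spurious fixed points is $(n/d)^{(1/2+o(1))d}$, which grows with the sample size.

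## I. Introduction

In the symmetric 2MLR model we observe $n$ independent copies of $(x,y)$, where
$$y=\xi\,(\langle x,\theta^*\rangle+\sigma e).$$
Here $x\sim\mathcal N(0,I_d)$, $e\sim\mathcal N(0,1)$ and the hidden sign $\xi\in\{\pm1\}$ are independent. The noise level $\sigma$ is known. The regression parameters $\theta^*$ and the imbalance of the mixing weights $\beta^*=\mathbb E\xi\in(-1,1)$ are unknown. The SNR is $\eta=\|\theta^*\|/\sigma$.

### A. Motivation

**Arbitrary initialization.** Luo and Hashemi [1], [2] showed that noiseless population EM moves along a cycloid. Its nonzero fixed points are $\pm\theta^*$ and a sphere of saddles, orthogonal to $\theta^*$, of radius $\frac2\pi\|\theta^*\|$. Near this sphere, each iteration doubles the angle to it. They also state finite-sample guarantees from a given initial point, with $n\gtrsim d$. This raises the question of whether the population picture holds for all initial points of a fixed data set. We show that the answer is decided by the cost of a fluctuation that lowers the growth factor from 2 to 1.

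**Phase retrieval.** For $\sigma=0$, EM is alternating minimization of the amplitude loss $\sum_i(|y_i|-|\langle x_i,\theta\rangle|)^2$. Our results count the local minima of this loss.

### B. Problem Setup and EM Updates

We rescale so that $\|\theta^*\|=1$ and $\sigma=1/\eta$. Let $X$ be the design matrix, $\hat\Sigma=X^\top X/n$ and $a_i=y_i\langle x_i,\theta\rangle/\sigma^2$. The fitted imbalance is $\beta=\tanh\nu$. Up to an additive constant, $\sigma^2/n$ times the log-likelihood is $\ell=U-V$, where
$$U(\theta,\nu)=\frac{\sigma^2}n\sum_i\ln\cosh(a_i+\nu),\qquad V(\theta,\nu)=\tfrac12\theta^\top\hat\Sigma\theta+\sigma^2\ln\cosh\nu .$$
The EM update solves $\nabla V(\theta^+,\nu^+)=\nabla U(\theta,\nu)$, that is,
$$\hat\Sigma\theta^+=M_n^{\rm easy}:=\frac1n\sum_i\tanh(a_i+\nu)y_ix_i,\qquad \tanh\nu^+=N_n:=\frac1n\sum_i\tanh(a_i+\nu).$$
For $\sigma=0$ we take $U=\frac1n\sum_i|y_i\langle x_i,\theta\rangle|$ and replace $\tanh(a_i+\nu)$ by $\operatorname{sgn}(y_i\langle x_i,\theta\rangle)$. The weights then have no effect on $\theta$, and they are omitted from all statements.

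Let $\rho=\langle\theta,\theta^*\rangle/\|\theta\|$ and $\varphi=\arcsin|\rho|$. By [1] and [2, Corollary 3.3], the expectations of $M_n^{\rm easy}$ and $N_n$ at $\sigma=0$ are
$$M(\theta)=\frac2\pi\Big[\operatorname{sgn}(\rho)\varphi\,\theta^*+\cos\varphi\,\frac{\theta}{\|\theta\|}\Big],\qquad N(\theta)=\frac2\pi\operatorname{sgn}(\rho)\varphi\,\beta^*.\tag{1}$$

In terms of $\beta$, we have $\ell=\frac{\sigma^2}n\sum_i\ln(\cosh a_i+\beta\sinh a_i)-\frac12\theta^\top\hat\Sigma\theta$. This is concave in $\beta$ and extends to $\beta=\pm1$. We use the following terms.

- A point is *stationary* if $\nabla_\theta\ell=0$ and $\beta$ maximizes $\ell(\theta,\cdot)$ on $[-1,1]$.
- A *strict saddle* is a stationary point with $|\beta|<1$ whose Hessian has a positive eigenvalue.
- A local maximum is *spurious* if $\min_\pm\|\theta\mp\theta^*\|>1/2$.

For $\sigma=0$, let $\mathsf Q$ be the number of spurious local maxima. These are fixed points with every $\langle x_i,\theta\rangle\ne0$, and each attracts an open cone in one step. For $\sigma>0$, let $\mathsf Q$ be the largest size of an $e^{-d}$-separated set of spurious local maxima.

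### C. Related Works

Local convergence of EM for 2MLR was established in [3]. For known balanced weights, global convergence of population EM and of a sample-splitting variant was proved in [4], and minimax rates were obtained in [5]. Sharp trajectories with fresh samples were derived in [6]. Stagnation points of alternating projections in complex phase retrieval were studied in [7].

Benign empirical landscapes are known for the intensity loss [8], for smoothed amplitude losses [9], and for general smooth risks at sufficiently large sample size [10], [11]. The Kac–Rice formula was used in [12], [13] to compute expected numbers of critical points of smooth losses. A large expectation does not show that such points exist in a typical sample.

The closest work is that of Wang, Díaz and Jiang [14]. For a nonsmooth empirical risk with a benign population landscape, they construct spurious local minima near the population saddle sphere. Their minima exist with probability at least $0.136$ in the limit $n\to\infty$, for $d\ge4$. Our results concern the mixture likelihood in high dimension. They hold with probability tending to one, count the spurious maxima, and locate the noise level that removes them.

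Several ideas come from elsewhere. The exponent $\frac d2\ln\frac nd$ appears in Gardner's first-moment count of metastable states of the Hopfield model [15]. Second moments were used to count critical points of spin glasses in [16]. Boosting a second-moment bound by concentration goes back to [17], and the Gaussian comparison in Appendix C is of the type introduced in [18].

### D. Main Contributions

Define
$$I_\star=\max_{\lambda\ge0}\Psi(\lambda),\qquad\Psi(\lambda)=\frac18\int_0^\infty e^{-s}\,\frac{\ln(1+16\lambda s)}{s}\,ds-\lambda .\tag{2}$$
Numerically $I_\star\approx0.034$. The proofs do not use this value. Our main result, Theorem 8, has three parts.

- **Number of spurious maxima.** Below the threshold, $\frac1d\ln\mathsf Q=\frac12\ln\alpha-I_\star\alpha/\eta^2+o(\ln\alpha)$ with high probability.
- **Sharp threshold.** Spurious maxima disappear at $\alpha\sim I_\star^{-1}\eta^2\ln\eta$. In the noiseless setting they persist at every large sampling ratio.
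- **Global convergence.** Above the threshold, standard EM with unknown weights converges to a neighborhood of the ground truth from almost every start, without sample splitting.

### E. Notations

Throughout, $d\to\infty$ and $n/d\to\alpha$, with $\alpha,\sigma,\beta^*$ fixed. From here on, $o(1)$ and "with high probability" (w.h.p.) refer to this limit. The phrase "for $\alpha$ large and $\sigma$ small" means for all $\alpha\ge\alpha_0$ and $0\le\sigma\le\sigma_0$, where $\alpha_0,\sigma_0$ depend only on $\beta^*$ and the stated tolerance. The constants $c,C>0$ do not depend on $d,\alpha,\sigma$.

The standard normal density is $\phi$, and $z_i=\langle x_i,\theta^*\rangle$. Let $\mathbb S$ be the unit sphere of $(\theta^*)^\perp$, with uniform probability measure $du$. We write $\theta=m\theta^*+ku$ with $u\in\mathbb S$, and $g=Xu$. The tube around the saddle sphere is
$$\mathcal T_\delta=\{(\theta,\nu):|m|\le\delta,\ |k-2/\pi|\le\delta,\ |\nu|\le\delta\}.$$
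The residuals are $w_i=y_i\tanh(a_i+\nu)-\langle x_i,\theta\rangle$, so that $\nabla_\theta\ell=X^\top w/n$.

### F. Organization

Section II localizes the stationary points and relates them to the EM iterates. Section III bounds $\mathsf Q$ from above. Section IV constructs spurious maxima and states the main theorem. The proofs for these sections are in Appendices A, B and C.

## II. Structural Properties of Finite-Sample EM

We first show that the saddle sphere is the only place where spurious maxima can occur. We then show that the landscape determines the behavior of EM.

**Proposition 1 (Localization of Stationary Points).** *Fix $0<\delta\le1/100$. For $\alpha$ large and $\sigma$ small, the following hold w.h.p.*

*(a) For $\sigma>0$, the point $(\theta,\beta)=(0,0)$ is a strict saddle. Every other stationary point lies in $\mathcal T_\delta$ or within $\delta$ of $\pm(\theta^*,\beta^*)$. For $\sigma=0$, every local maximum lies in $\mathcal T_\delta$ or within $\delta$ of $\pm\theta^*$.*

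*(b) We have $\|\hat\Sigma-I\|\le\delta$. Whenever $|m|\le\delta$, $|k-2/\pi|\le\delta$ and $|\nu|\le1$, we have $|N_n|\le2\delta$ and $\|w\|\ge\sqrt n/4$.*

*Remark.* Part (a) covers the degenerate weights $\beta=\pm1$. It rests on uniform convergence of the gradient, whose rate does not deteriorate as $\sigma\to0$. The Hessian behaves differently.

**Proposition 2 (Trapping and Convergence of EM Iterates).** *Almost surely, for $n>d$:*

*(a) If the maximum of $\ell$ over a compact set exceeds its maximum over the boundary of that set, then the set contains a local maximum and a nonempty open set that EM never leaves.*

*(b) If $\sigma>0$, every EM sequence started in $\mathbb R^{d+1}$ converges in $(\theta,\beta)$ to a stationary point. The starts whose limit is a strict saddle form a Lebesgue null set.*

## III. Cost of Stabilizing the Saddle Sphere

The second derivative of $\ell$ along $\theta^*$ is $J-\frac1n\sum_iz_i^2$, where
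$$J(\theta,\nu)=\frac1{n\sigma^2}\sum_iy_i^2z_i^2\operatorname{sech}^2(a_i+\nu).$$
On the saddle sphere, essentially only the samples with $|g_i|\lesssim\sigma^2$ contribute. In the coordinates $(z,t)=(z,g/\sigma^2)$, their intensity is approximately $n\sigma^2\mathfrak m$ and their weight is $H$, where
$$\mathfrak m(dz,dt)=\phi(0)\phi(z)\,dz\,dt,\qquad H(z,t)=z^4\operatorname{sech}^2(2zt/\pi).$$

**Lemma 3 (Rate Constant).** *We have $\int H\,d\mathfrak m=2$, $\int z^{-2}H\,d\mathfrak m=1$ and*
$$\Psi(\lambda)=\int(1-e^{-\lambda H})\,d\mathfrak m-\lambda .$$
*The function $\Psi$ is strictly concave, its maximizer $\lambda_\star$ is positive, and $I_\star>0$.*

*Remark.* The value 2 is the doubling factor of [1]. The value 1 reflects the flat directions along the sphere. A local maximum requires $J\le1+o(1)$, and $I_\star$ is the large-deviation rate of this event at speed $n\sigma^2$.

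**Proposition 4 (Upper Bound on Spurious Maxima).** *Fix $\varepsilon\in(0,1)$ and put*
$$\Gamma=\tfrac12\ln\alpha-(1-\varepsilon/4)I_\star\alpha\sigma^2+C,$$
*with $C$ a sufficiently large absolute constant. For $\alpha$ large and $\sigma$ small, $\mathsf Q\le e^{\Gamma d}$ w.h.p. If $\Gamma<0$, then w.h.p. every stationary point farther than $\varepsilon$ from $\pm(\theta^*,\beta^*)$ is a strict saddle.*

## IV. Existence of Spurious Maxima and the Sharp Threshold

The construction has three parts. We thin the samples near a hyperplane so that the saddle becomes stable. We then plant this thinning, together with a small gradient, in a direction $u$. Finally, we show that typical data already contain many such directions.

A *thinning of width $\gamma$* is a function $\omega(z,g)\in[0,1]$ that is even in $g$ and equals 1 for $|g|>\gamma$. Let $g,h$ be standard normal variables, independent of each other and of $(z,y)$. Put
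$$\bar\omega=\omega/\mathbb E_g\omega,\qquad\hat{\mathbb E}f=\mathbb E[\bar\omega f],\qquad D=\hat{\mathbb E}\ln\bar\omega .$$
Let $F_y(p)=\sigma^2\ln\cosh(yp/\sigma^2)$, with $F_y(p)=|yp|$ for $\sigma=0$. For a radius $k$, define the residual and the Taylor remainder
$$w=F_y'(kg)-kg,\qquad B(t)=F_y(kg+t)-F_y(kg)-tF_y'(kg).$$

**Lemma 5 (Stable Thinning).** *Fix $\varepsilon\in(0,1)$. There are positive constants $c_1,\zeta,K$, depending only on $\varepsilon$, with $\zeta\le\min(c_1/8,1/100)$ and the following property. For $\alpha$ large, $\sigma$ small and $I_\star\alpha\sigma^2\le\ln\alpha$, there exist a thinning of width $\gamma$ and numbers $r,k$ such that:*

*(i) $\gamma,r\le K\ln\alpha/\alpha$, $\ r\alpha\ge20/(c_1\zeta)$, and $\alpha D\le(1+\varepsilon/4)I_\star\alpha\sigma^2+K$.*

*(ii) $\hat{\mathbb E}[gw]=0$, and $k\to2/\pi$ as $\alpha\to\infty$ and $\sigma\to0$.*

*(iii) Whenever $\Delta_1^2+\Delta_2^2+\Delta_3^2=r^2$,*
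$$\hat{\mathbb E}\max_\pm B(\Delta_1z+\Delta_2g+\Delta_3h\pm\zeta r|y|)\le(1-c_1)r^2/2 .$$

Fix these objects. We condition on the sequence $(z_i,y_i)_{i\ge1}$, whose law does not depend on $d$. The next two propositions hold for almost every such sequence. The remaining randomness is the restriction $G$ of $X$ to $(\theta^*)^\perp$, which is a standard Gaussian matrix.

For $u\in\mathbb S$, let $w$ be the residual vector at $(ku,0)$ and let $\hat w=w/\|w\|$. Let $G_u$ be the restriction of $G$ to $u^\perp$. Define
$$W(u)=\prod_i\bar\omega(z_i,g_i)\cdot\alpha^{(d-2)/2}\exp\Big(-\frac{\alpha-1}2\|G_u^\top\hat w\|^2\Big).$$
This is the density of a probability law $\mathbb P_u$ for $G$. Under $\mathbb P_u$, the $g_i$ are independent with densities $\bar\omega(z_i,\cdot)\phi$. Given $g$, the columns of $G_u$ are independent $\mathcal N(0,I-(1-\alpha^{-1})\hat w\hat w^\top)$ vectors.

**Proposition 6 (Planted Trap).** *In the setting of Lemma 5, put $v=\hat{\mathbb E}w^2$. There are events $A_u$, with $\mathbb P_u(A_u)\to1$ uniformly in $u$, on which $\|w\|^2/n=v+o(1)$, $\ W(u)\le\alpha^{d/2}e^{nD+o(d)}$, and*
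$$\sup_{\|\Delta\|=(1-\zeta)r,\ |\nu|\le\zeta}\ell(ku+\Delta,\nu)\le\ell(ku,0)-c_1r^2/4 .\tag{3}$$

*Remark.* The gap in (3) does not vanish as $d\to\infty$. It therefore survives any change of $G$ of norm $o(\sqrt d)$, even when $\ell$ is not smooth.

**Proposition 7 (Second Moment).** *Suppose in addition that $\alpha D\le(\frac12-\frac\varepsilon4)\ln\alpha$. For $\alpha$ large and $\sigma$ small, the variable $Z=\int_{\mathbb S}W(u)\mathbf 1_{A_u}\,du$ satisfies $\mathbb EZ\to1$ and $\mathbb EZ^2\le e^{o(d)}$.*

**Theorem 8 (Number of Spurious Maxima and Sharp Threshold).** *Fix $\beta^*\in(-1,1)$ and $\varepsilon\in(0,1)$. There are $\alpha_0,\eta_0$ such that the following hold for all $\alpha\in[\alpha_0,\infty)$ and $\eta\in[\eta_0,\infty]$, as $d\to\infty$ with $n/d\to\alpha$. Put*
$$\kappa=\frac{2I_\star\,\alpha}{\eta^2\ln\alpha}.$$

*(a) If $\kappa\le1-\varepsilon$, then w.h.p.*
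$$\alpha^{(1-\kappa-\varepsilon)d/2}\le\mathsf Q\le\alpha^{(1-\kappa+\varepsilon)d/2}.$$
*Moreover, there are at least $\alpha^{(1-\kappa-\varepsilon)d/2}$ disjoint nonempty open sets, at distance more than $1/2$ from $\pm\theta^*$, that EM never leaves.*

*(b) If $\kappa\ge1+\varepsilon$, then w.h.p. every local maximum is within $\varepsilon$ of $\pm(\theta^*,\beta^*)$. On the same event, from Lebesgue-almost every $(\theta^0,\nu^0)$, EM converges to a point within $\varepsilon$ of $\pm(\theta^*,\beta^*)$.*

*Remark.* The quantity $\kappa$ increases with $\alpha$. If $\alpha=b\,\eta^2\ln\eta$, then $\kappa\to bI_\star$ as $\eta\to\infty$, which gives the threshold in the abstract. For $\eta=\infty$ we have $\kappa=0$. The amplitude loss of real phase retrieval therefore has between $\alpha^{(1-\varepsilon)d/2}$ and $\alpha^{(1+\varepsilon)d/2}$ spurious strict local minima, for every large $\alpha$.

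*Remark.* The traps depend on the data. Part (a) does not say that a start chosen independently of the data falls into one, so it does not contradict guarantees for such starts or for sample splitting. It shows that, below the threshold, no guarantee for standard EM can hold for almost all starts at once.

## V. Conclusion

At high SNR, the empirical likelihood inherits the benign population landscape only when $n$ exceeds about $I_\star^{-1}d\eta^2\ln\eta$. The threshold balances the $(n/d)^{d/2}$ candidate fixed points near the saddle sphere against the probability $e^{-I_\star n/\eta^2}$ of cancelling the doubling factor. Our asymptotics take $d\to\infty$ first and are sharp as $\alpha,\eta\to\infty$. The exact threshold at moderate SNR and the total measure of the spurious basins are not determined here.

## Appendix A. Structural Properties of Finite-Sample EM

### A. Proof of Proposition 1

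**Uniform laws.** We have $\|\hat\Sigma-I\|\le C\alpha^{-1/2}$ w.h.p. [22]. We also use the standard uniform entropy bound [19]: if a class is bounded by $T$ and has uniform $L^2$ covering numbers at most $(CT/t)^{Cd}$, then w.h.p. all its empirical means are within $CT\sqrt{d/n}$ of their expectations.

The sets $\{y\langle x,\theta\rangle>b\}$ are halfspaces in $yx$, so their frequencies are uniformly within $C\alpha^{-1/2}$ of their probabilities. The function $\tanh(a+\nu)$ is an average of the functions $\operatorname{sgn}(a-b)$. Hence $\sup|N_n-\mathbb EN_n|\le C\alpha^{-1/2}$.

For a unit vector $f$, clip $y\langle x,f\rangle$ to $[-T,T]$. The products of the clipped functions with the halfspace signs satisfy the entropy bound. By Hölder's inequality, the clipping error is at most
$$T^{-1/2}\frac1n\sum_i|y_i\langle x_i,f\rangle|^{3/2}\le T^{-1/2}\Big(\frac1n\sum_iy_i^6\Big)^{1/4}\|\hat\Sigma\|^{3/4}\le CT^{-1/2},$$
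and likewise in expectation. Taking $T=\alpha^{1/3}$ gives
$$\sup_{\theta,\nu}\big(\|M_n^{\rm easy}-\mathbb EM_n^{\rm easy}\|+|N_n-\mathbb EN_n|\big)\le C\alpha^{-1/6}.\tag{4}$$
Both $y$ and $\langle x,\theta\rangle/\|\theta\|$ have bounded densities. So, for all $\theta\ne0$ and $t>0$,
$$\tfrac1n\#\{i:|y_i\langle x_i,\theta\rangle|\le t\|\theta\|\}\le C\sqrt t+C\alpha^{-1/2}.\tag{5}$$

**Norm of a stationary point.** Let $\sigma>0$. At $\theta=0$ the gradient is $\beta\sum_iy_ix_i/n$, so almost surely stationarity forces $\beta=0$. Since $J(0,0)\to1+3/\sigma^2$, this point is a strict saddle.

Now let $\theta\neq0$ be stationary. Then $\beta\,\partial_\beta\ell\ge0$, and therefore
$$\theta^\top\hat\Sigma\theta=\frac{\sigma^2}n\sum_ia_i\tanh(a_i+\nu)\ge\frac{\sigma^2}n\sum_i\frac{a_i\sinh a_i+\beta(a_i\cosh a_i-\sinh a_i)}{\cosh a_i+\beta\sinh a_i}.$$
Each fraction is monotone in $\beta$, with endpoint values $\frac12(e^{\mp2a_i}-1\pm2a_i)\ge c\min(a_i^2,|a_i|)$. By (5),
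$$2\|\theta\|^2\ge c\min(\|\theta\|^2/\sigma^2,\|\theta\|).$$
For $\sigma$ small this gives $\|\theta\|\ge c$. The equality in the previous display also gives $\|X\theta\|\le\|y\|$, so $\|\theta\|\le C$.

For $\sigma=0$, a local maximum cannot lie on a hyperplane $\langle x_i,\theta\rangle=0$, where $U$ has a convex kink. Hence $\theta^\top\hat\Sigma\theta=\frac1n\sum_i|y_i\langle x_i,\theta\rangle|$, and the same bounds follow.

**Weights of a stationary point.** Let $p=(1-|\beta^*|)/2$. The sign $\xi$ is independent of $(x,e)$, and $\|\theta\|\ge c$. By the uniform law for halfspaces, at least $pn/2$ samples have $a_i\le-1/\sigma$. With $t_0=\tanh(1/\sigma)$ and $\beta\ge0$,
$$\sigma^{-2}\partial_\beta\ell=\frac1n\sum_i\frac{\tanh a_i}{1+\beta\tanh a_i}\le1-\frac{p\,t_0}{2(1-\beta t_0)} .$$
This is negative for $\beta\ge1-p/4$ and $\sigma$ small. Negative $\beta$ is symmetric, so $|\beta|\le1-p/4$.

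**Comparison with the noiseless map.** For $c\le\|\theta\|\le C$ and bounded $\nu$, the expectations of $M_n^{\rm easy}$ and $N_n$ converge to (1) as $\sigma\to0$, uniformly in $\theta,\nu,d$. By (4), the quantity $\|M(\theta)-\theta\|+|N(\theta)-\beta|$ is thus arbitrarily small at stationary points. It is a continuous function of $(m,\|\theta\|,\beta)$. By (1), it vanishes only at $\pm(\theta^*,\beta^*)$ and on $\{m=0,\ k=2/\pi,\ \beta=0\}$. Compactness proves (a).

The bound on $N_n$ in (b) follows from (1) and (4). By (5) and Cauchy–Schwarz, the vector $(y_i\tanh(a_i+\nu))_i$ has norm at least $0.95\sqrt n$ in the stated region. Since $\|X\theta\|\le0.66\sqrt n$ there, $\|w\|\ge\sqrt n/4$. ∎

### B. Proof of Proposition 2

Write $p=(\theta,\nu)$. The function $U(p^t)+\langle\nabla U(p^t),p-p^t\rangle-V(p)$ is concave, lies below $\ell$, equals $\ell$ at $p^t$, and is maximized at $p^{t+1}$. For $\sigma=0$, read $\nabla U$ as a subgradient. Hence $\ell\ge\ell(p^t)$ on the whole segment $[p^t,p^{t+1}]$. The part of the compact set where $\ell$ exceeds its boundary maximum is therefore open and invariant. This proves (a).

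For (b), constants may depend on the data. The iterates $\theta^t$ are bounded, and
$$1\pm\beta^{t+1}=(1\pm\beta^t)\,\frac1n\sum_i\frac{e^{\pm a_i}}{\cosh a_i+\beta^t\sinh a_i}.\tag{6}$$
So each mixing weight changes by a bounded factor per step.

Put $\beta=\sin\psi$. The function $\ell$ is real analytic in $(\theta,\psi)$. Let $S_t$ be the step length in these coordinates. The increase of the concave minorant is
$$\tfrac12(\theta^{t+1}-\theta^t)^\top\hat\Sigma(\theta^{t+1}-\theta^t)+\sigma^2\,\mathrm{KL}(\text{new weights}\,\|\,\text{old weights})\ge cS_t^2,$$
because the KL divergence dominates the squared Hellinger distance. Also $\nabla_\theta\ell=\hat\Sigma(\theta^{t+1}-\theta^t)$ and $\partial_\psi\ell=\sigma^2(\beta^{t+1}-\beta^t)/\cos\psi^t$. By (6), $\|\nabla\ell\|\le CS_t$.

By [20], a bounded sequence converges if it increases an analytic function by at least $c\|\nabla\ell\|S_t$ per step, and strictly unless $S_t=0$. So the iterates converge to a fixed point. If the limit has $\beta=1$, then (6) forces $\frac1n\sum_ie^{-2a_i}\le1$, which says $\partial_\beta\ell\ge0$. The case $\beta=-1$ is symmetric. The limit is therefore stationary.

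Almost surely the vectors $(y_ix_i,\sigma^2)$ span $\mathbb R^{d+1}$, so $\nabla^2U\succ0$. The EM map $(\nabla V)^{-1}\circ\nabla U$ then has a nonsingular Jacobian everywhere. At a strict saddle, its Jacobian $(\nabla^2V)^{-1}\nabla^2U$ has an eigenvalue above 1. For a $C^1$ map with nonsingular Jacobian, the starts converging to such fixed points form a null set [21]. ∎

## Appendix B. Cost of Stabilizing the Saddle Sphere

### A. Proof of Lemma 3

We have $\int\operatorname{sech}^2(2zt/\pi)\,dt=\pi/|z|$. The two integrals are therefore $\pi\phi(0)\mathbb E|z|^3=2$ and $\pi\phi(0)\mathbb E|z|=1$.

Substitute $b=z^2$ and $\tau=\tanh(2zt/\pi)$, and then $s=b(1+\tau)/4$ and $s'=b(1-\tau)/4$. This gives
$$\int He^{-\lambda H}d\mathfrak m=\frac14\int_0^\infty\!\!\int_{-1}^1be^{-b/2-\lambda b^2(1-\tau^2)}\,d\tau\,db=2\int_0^\infty\!\!\int_0^\infty e^{-s-s'-16\lambda ss'}\,ds'\,ds .$$
The right side equals $2\int_0^\infty e^{-s}(1+16\lambda s)^{-1}ds=\Psi'(\lambda)+1$. Integrating in $\lambda$ gives the identity. Finally, $\Psi'$ decreases strictly from $1$ to $-1$. ∎

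### B. Proof of Proposition 4

**Lower tail of $J$.** Let $\sigma>0$ and fix a point of $\mathcal T_\delta$. Chernoff's bound gives
$$\mathbb P(J\le1+\delta)\le\exp\Big\{-n\sigma^2\Big[\sigma^{-2}\,\mathbb E\big(1-e^{-\lambda_\star y^2z^2\operatorname{sech}^2(a+\nu)}\big)-\lambda_\star(1+\delta)\Big]\Big\},$$
where $a=y(mz+kg)/\sigma^2$. Change variables from $g$ to $b=a+\nu$. The first term in the bracket becomes
$$\mathbb E\int\frac{1-e^{-\lambda_\star y^2z^2\operatorname{sech}^2b}}{k|y|}\ \phi\Big(\frac{\sigma^2(b-\nu)/y-mz}{k}\Big)\,db .$$
By Fatou's lemma, its lower limit as $\sigma,\delta\to0$ is at least $\int(1-e^{-\lambda_\star H})\,d\mathfrak m$. We can therefore fix $\delta\le\min(\varepsilon,1/100)$ such that, for $\sigma$ small and at every point of $\mathcal T_\delta$,
$$\mathbb P(J\le1+\delta)\le e^{-(1-\varepsilon/4)I_\star n\sigma^2}.\tag{7}$$

**Small gradient.** Condition on $(z_i,y_i,g_i)_{i\le n}$, which determines $J$ and $w$. The part of $\nabla_\theta\ell$ orthogonal to $\theta^*$ and $u$ has law $\mathcal N(0,n^{-2}\|w\|^2I_{d-2})$. If $\|w\|\ge\sqrt n/4$, then for every $\varrho>0$ its norm is at most $3\varrho$ with probability at most
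$$(C\varrho\sqrt\alpha)^{d-2}.\tag{8}$$

**Volume comparison for $\sigma>0$.** Put $\varrho=e^{-d}/2$ and
$$\mathcal R=\{(\theta,\nu)\in\mathcal T_\delta:\ \|\nabla\ell\|\le3\varrho,\ J\le1+\delta,\ \|w\|\ge\sqrt n/4\}.$$
Let $v_j$ be the volume of the unit ball of $\mathbb R^j$. By (7) and (8),
$$\mathbb E\operatorname{vol}(\mathcal R)\le C^dv_{d+1}(\varrho\sqrt\alpha)^{d-2}e^{-(1-\varepsilon/4)I_\star n\sigma^2}.$$

Consider a stationary point in $\mathcal T_{\delta/2}$ that is not a strict saddle. Since $U$ is convex, $-2I\preceq\nabla^2\ell\preceq0$ there. The third derivatives of $\ell$ are w.h.p. bounded by a polynomial in $n$. Together with Proposition 1(b), this shows that the ball of radius $\varrho$ around the point lies in $\mathcal R$.

An $e^{-d}$-separated family of such points thus has at most $\operatorname{vol}(\mathcal R)/(v_{d+1}\varrho^{d+1})$ members. Since $\varrho^{-3}\le C^d$, Markov's inequality bounds this by $e^{\Gamma d}$ w.h.p. Proposition 1(a), applied with $\delta/2$, now gives both claims.

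**Volume comparison for $\sigma=0$.** Define $\mathcal R\subset\mathbb R^d$ as above, without $J$ and $\nu$, and with $\varrho$ arbitrary. There are finitely many local maxima, and $\nabla^2\ell=-\hat\Sigma$ near each. On the event of Proposition 1,
$$\mathsf Q\le\liminf_{\varrho\to0}\operatorname{vol}(\mathcal R)/(v_d\varrho^d).$$
Fix $u$ and condition on $(z_i,y_i,g_i)_i$. The $(m,k)$-plane splits into at most $2n$ sectors. On each sector, the in-plane gradient is affine, and its linear part is minus a $2\times2$ compression of $\hat\Sigma$. When that compression is at least $I/2$, the set where the in-plane gradient is at most $3\varrho$ has area at most $Cn\varrho^2$.

Multiply by (8) and integrate over $u$. The expected volume of $\mathcal R$ on the good event is at most $C^dn\,v_d\varrho^d\alpha^{d/2}$. Fatou's lemma and Markov's inequality finish the proof. ∎

## Appendix C. Existence of Spurious Maxima and the Sharp Threshold

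### A. Proof of Lemma 5

For any thinning, $\hat{\mathbb E}[gw]$ is continuous in $k$. As $\sigma,\gamma\to0$, it converges to $2/\pi-k$ uniformly on $[1/2,1]$. The intermediate value theorem gives (ii).

**Choice of constants.** Put $\omega_0(z,t)=\exp(-\lambda H(z,t)\mathbf 1_{|t|\le L})$. Its cost satisfies
$$\int(\omega_0\ln\omega_0+1-\omega_0)\,d\mathfrak m\le\Psi(\lambda)-\lambda\Psi'(\lambda).$$
Choose $\lambda>\lambda_\star$ so close to $\lambda_\star$ that the right side is below $(1+\varepsilon/4)I_\star$. Since $\Psi'(\lambda)<0$, Lemma 3 lets us choose $L$ and $c_1\in(0,1/4)$ with
$$\int H\omega_0\,d\mathfrak m\le1-2c_1,\qquad\int z^{-2}H\omega_0\,d\mathfrak m\le1-2c_1 .\tag{9}$$
Let $\zeta$ be a sufficiently small multiple of $c_1$, and put $K_0=20/(c_1\zeta^2)$.

**Case 1: $\alpha\sigma^2\ge K_0$.** Take $\omega(z,g)=\omega_0(z,g/\sigma^2)$, $\gamma=L\sigma^2$ and $r=\zeta\sigma^2$. As $\sigma\to0$, the ratio $D/\sigma^2$ converges to the cost of $\omega_0$. This gives (i).

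The inequality $\operatorname{sech}^2(a+b)\le e^{2|b|}\operatorname{sech}^2a$ implies
$$B(t)\le\frac{t^2y^2}{2\sigma^2}\operatorname{sech}^2\Big(\frac{kyg}{\sigma^2}\Big)e^{2|yt|/\sigma^2}.$$
Write $(\Delta_1,\Delta_2,\Delta_3)=rf$ with $\|f\|=1$, and let $\chi=(z,g,h)$. The left side of (iii), divided by $r^2/2$, is at most
$$\hat{\mathbb E}\Big[\frac{y^2}{\sigma^2}\operatorname{sech}^2\Big(\frac{kyg}{\sigma^2}\Big)\big(|\langle f,\chi\rangle|+\zeta|y|\big)^2e^{2\zeta|y|(\|\chi\|+|y|)}\Big].$$
Substitute $a=kyg/\sigma^2$. For small $\zeta$, dominated convergence applies as $\sigma\to0$, uniformly in $f$. The limit is at most
$$\int(f_1^2+f_3^2z^{-2})H\omega_0\,d\mathfrak m+C\zeta .$$
By (9), this is below $1-c_1$, which proves (iii).

**Case 2: $\alpha\sigma^2<K_0$, including $\sigma=0$.** Take $\gamma=K_0/(\zeta\alpha)$, $\omega=\mathbf 1_{|g|>\gamma}$ and $r=\zeta\gamma$. Then $D\le C\gamma$, which gives (i).

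If $|t|\le k|g|/2$, the inequality $a^2\operatorname{sech}^2a\le1$ gives $B(t)\le C\sigma^2t^2/g^2$. Otherwise $B(t)\le2|yt|\le C|y||t|^3/g^2$. Integrating over $|g|>\gamma$ bounds the left side of (iii) by
$$C(\sigma^2r^2+r^3)/\gamma\le C\zeta r^2,$$
which suffices for small $\zeta$. ∎

### B. Proof of Proposition 6

All probabilities in this proof are under $\mathbb P_u$. By rotation invariance, they do not depend on $u$. The claims about $\|w\|$ and $W(u)$ follow from the law of large numbers. For $\alpha$ large and $\sigma$ small, $v$ is close to $1-4/\pi^2$.

**Linear and quadratic terms.** At $(ku,0)$, both $w_i$ and $\tanh a_i$ are odd in $g_i$, while $\bar\omega$ is even. So the derivatives of $\ell$ along $\theta^*$ and $\nu$ are $o(1)$. The derivative along $u$ is $o(1)$ by Lemma 5(ii). The remaining part of the gradient has norm
$$\|w\|\,\|G_u^\top\hat w\|/n=\sqrt v/\alpha+o(1).$$
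Hence $\|\nabla_\theta\ell(ku,0)\|\le1/\alpha$ w.h.p.

Given $g$, the matrix $G_u$ can be coupled with a standard Gaussian matrix at operator distance at most $2\sqrt d$ w.h.p. The normalized Gram matrix of $(z,g)$ converges to $\operatorname{diag}(1,1+O(\gamma))$. Thus $\hat\Sigma\succeq(1-\zeta)I$ w.h.p.

**The remainder.** Let $B_i$ be the function $B$ for sample $i$, and put $R(\Delta)=\frac1n\sum_iB_i(\langle x_i,\Delta\rangle)$. We claim that w.h.p.
$$\sup_{\|\Delta\|=r}R(\Delta)\le(1-c_1)\frac{r^2}2+\frac r{2\zeta\alpha}+o(1).\tag{10}$$

Condition on $g$. Write $\Delta=\Delta_1\theta^*+\Delta_2u+\Delta_\perp$, and first fix $\Delta_1$, $\Delta_2$ and $\Delta_3=\|\Delta_\perp\|$. The supremum of $R$ over $\Delta_\perp$ is convex in $G_u$. By Jensen's inequality, its expectation can only increase if $G_u$ is replaced by a standard Gaussian matrix.

Each $B_i$ is convex and $2|y_i|$-Lipschitz. So $B_i(t)=\sup_{|b|\le2|y_i|}(bt-B_i^*(b))$, where $B_i^*$ is the convex conjugate. With independent standard Gaussian $h_0,h,h'$, compare the processes
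$$\langle b,G_u\Delta_\perp\rangle+\Delta_3\|b\|h_0\qquad\text{and}\qquad\Delta_3\langle b,h\rangle+\|b\|\langle\Delta_\perp,h'\rangle .$$
Their variances agree. The covariance of the first exceeds that of the second by
$$(\|b\|\|b'\|-\langle b,b'\rangle)(\Delta_3^2-\langle\Delta_\perp,\Delta_\perp'\rangle)\ge0 .$$
By Slepian's inequality, the first has the smaller expected supremum after any common deterministic shift. Jensen's inequality removes the term with $h_0$.

Next, $\|b\|\langle\Delta_\perp,h'\rangle\le\frac{\zeta r}2\|b\|^2+\frac r{2\zeta}\|h'\|^2$. Also, for $|b_i|\le2|y_i|$,
$$b_it+\tfrac{\zeta r}2b_i^2-B_i^*(b_i)\le B_i(t+\zeta rb_i/2)\le\max_\pm B_i(t\pm\zeta r|y_i|).$$
Combining these bounds,
$$\mathbb E\Big[\sup_{\Delta_\perp}R\ \Big|\ g\Big]\le\frac{rd}{2\zeta n}+\frac1n\sum_i\mathbb E_h\max_\pm B_i(\Delta_1z_i+\Delta_2g_i+\Delta_3h_i\pm\zeta r|y_i|).$$
The average converges to the expectation in Lemma 5(iii). The supremum is $O(n^{-1/2})$-Lipschitz in $G_u$, so it concentrates. It is also w.h.p. $O(1)$-Lipschitz in $(\Delta_1,\Delta_2,\Delta_3)$. A finite net of these three parameters gives (10).

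**The weight direction.** Let $\mathcal B(a;b)=\ln\cosh(a+b)-\ln\cosh a-b\tanh a$. For $|\nu|\le\zeta$, convexity gives
$$\mathcal B(a;b+\nu)\le(1-\zeta)\,\mathcal B\Big(a;\frac b{1-\zeta}\Big)+\zeta\,\mathcal B\Big(a;\frac\nu\zeta\Big),$$
and the last term is at most $C\zeta^{-1}\nu^2\operatorname{sech}^2a$. As $\sigma\to0$, $\hat{\mathbb E}\operatorname{sech}^2(kyg/\sigma^2)\to0$. So for $\sigma$ small, the sample average of the last term is w.h.p. at most $\ln\cosh\nu$, and it is cancelled by the weight term of $V$. This step is not needed for $\sigma=0$.

For $\|\Delta\|=(1-\zeta)r$ and $|\nu|\le\zeta$, we obtain
$$\ell(ku+\Delta,\nu)-\ell(ku,0)\le\frac r\alpha+(1-\zeta)R\Big(\frac\Delta{1-\zeta}\Big)-(1-\zeta)^3\frac{r^2}2+o(1).$$
Insert (10), $r\alpha\ge20/(c_1\zeta)$ and $\zeta\le c_1/8$. The right side is then at most $-c_1r^2/4$. ∎

### C. Proof of Proposition 7

We have $\mathbb EZ=\int\mathbb P_u(A_u)\,du\to1$.

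For $u,u'\in\mathbb S$, put $q=\langle u,u'\rangle$ and $s=\sqrt{1-q^2}$. Primes denote objects attached to $u'$. Under $du\,du'$, the density of $q$ is at most $C\sqrt d\,s^{d-4}$. It therefore suffices to show, uniformly in $q$, that
$$s^{d-4}E(q)\le e^{o(d)},\qquad E(q):=\mathbb E\big[W(u)W(u')\mathbf 1_{A_u\cap A_{u'}}\big].\tag{11}$$
Put $s_1=(\ln\alpha)^3/\alpha$. A small absolute constant $s_0$ is chosen in Range 2.

**Range 1: $s\le s_1$.** Bound $W(u')$ on $A_{u'}$ and use $\mathbb EW(u)=1$. This gives $E(q)\le\alpha^{(1-\varepsilon/4)d}e^{o(d)}$. Since $s_1\alpha^{1-\varepsilon/4}<1$ for large $\alpha$, (11) follows.

**A common bound for $s\ge s_1$.** Let $\hat\rho=\langle\hat w,\hat w'\rangle$. In the Gaussian factors of $W(u)W(u')$, keep only the $d-3$ columns orthogonal to both $u$ and $u'$. Dropping the others only increases the product. Given $(g,g')$, each retained column contributes $[\alpha^2-(\alpha-1)^2\hat\rho^2]^{-1/2}$. Hence
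$$E(q)\le\alpha\prod_i\Lambda_i\cdot\tilde{\mathbb E}\big[e^{d\,f(\hat\rho)}\mathbf 1_{\mathcal E}\big],\qquad f(t)=-\tfrac12\ln\big(1-(1-\alpha^{-1})^2t^2\big).\tag{12}$$
Here $\Lambda_i=\mathbb E[\bar\omega(z_i,g_i)\bar\omega(z_i,g_i')]$. Under $\tilde{\mathbb P}$, the pairs $(g_i,g_i')$ are independent, with density $\bar\omega\bar\omega'/\Lambda_i$ relative to a Gaussian pair of correlation $q$. The event $\mathcal E$ says that $\|w\|^2/n$ and $\|w'\|^2/n$ are $v+o(1)$. Convexity in $t^2$ gives $f(t)\le\frac12t^2\ln\alpha$ on $[-1,1]$.

The function $1-\omega$ is even in $g$. Its covariance at correlation $q$ is therefore a power series in $q^2$ with nonnegative coefficients and no constant term. This covariance is at most $\mathbb P(|g|,|g'|\le\gamma)\le C\gamma^2/s$. For $|q|\le1/2$, it is at most $4q^2$ times its value at $1/2$. Consequently,
$$1\le\Lambda_i\le1+Cq^2\gamma^2/s\le2,\qquad\prod_i\Lambda_i\le\exp\big(CK^2dq^2/\ln\alpha\big).\tag{13}$$

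**Range 2: $s_1\le s\le s_0$.** For large $\alpha$, $s$ is much larger than both $\gamma$ and $\sigma^2$. At least $n/4$ samples have $|y_i|\ge1$. For such a sample, $|g_i|\in[s,2s]$ implies that $w_i$ has the sign of $g_i$ and that $|w_i|\ge1/2$.

The Gaussian pair has density at least $c/s$ on $[-2s,2s]^2$. So each of the boxes $[s,2s]\times[s,2s]$ and $[s,2s]\times[-2s,-s]$ has $\tilde{\mathbb P}$-probability at least $cs$. Except with probability $2e^{-cns}$, each box receives at least $cns$ of these samples. On $\mathcal E$, this gives $\|\hat w\pm\hat w'\|^2\ge cs$, and so $1-\hat\rho^2\ge cs$. Since $\alpha s\ge(\ln\alpha)^3$,
$$\tilde{\mathbb E}[e^{df(\hat\rho)}\mathbf 1_{\mathcal E}]\le(cs)^{-d/2}+2\alpha^{d/2}e^{-cns}\le3(cs)^{-d/2}.$$
For large $\alpha$, the product in (13) is at most $e^d$. Thus $s^dE(q)\le3\alpha(Cs)^{d/2}$ with $C$ absolute. Choosing $s_0\le1/C$ gives (11).

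**Range 3: $s\ge s_0$.** Put $\tilde\rho=\frac1{nv}\sum_iw_iw_i'$. On $\mathcal E$ we have $\hat\rho=\tilde\rho+o(1)$.

The function $w\bar\omega$ is odd in $g$. Let $b_i=\mathbb E_g[g\,w\bar\omega]$ be its first Hermite coefficient for sample $i$. Its Hermite expansion and $\Lambda_i\ge1$ give
$$|\tilde{\mathbb E}w_iw_i'|\le b_i^2|q|+\big(\mathbb E_g[w^2\bar\omega^2]-b_i^2\big)|q|^3 .$$
The average of $\mathbb E_g[w^2\bar\omega^2]/v$ over the samples tends to a limit at most $1+C\gamma$. For $\alpha$ large and $\sigma$ small, the average of $b_i^2/v$ tends to a limit close to
$$\frac{\mathbb E(\sqrt{2/\pi}\,|z|-2/\pi)^2}{1-4/\pi^2}=\frac2{\pi+2}<\frac12 .$$
It follows that $|\tilde{\mathbb E}\tilde\rho|\le(1-2c_2)|q|$, with $c_2=s_0^2/8$.

Put $t=|\tilde\rho-\tilde{\mathbb E}\tilde\rho|$. The product $w_iw_i'$ is the sum of three terms: one bounded by $y_i^2$, one with sub-Gaussian norm at most $C|y_i|$, and one with sub-exponential norm at most $C$. Since $\sum_iy_i^4\le Cn$, the inequalities of Hoeffding and Bernstein [22] give
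$$\tilde{\mathbb P}(t\ge b)\le6e^{-cnb^2}\qquad(0\le b\le3).\tag{14}$$
On $\mathcal E$ we have $t\le3$.

If $t\le c_2|q|$, then $|\hat\rho|\le(1-c_2)|q|+o(1)$, and so $f(\hat\rho)\le-\ln s-c_2q^2/2+o(1)$. Otherwise $|q|$ and $|\hat\rho|$ are both at most $Ct+o(1)$. In either case,
$$f(\hat\rho)\le-\ln s-c_2q^2/2+Ct^2\ln\alpha+o(1).$$
By (14), $\tilde{\mathbb E}[e^{Cdt^2\ln\alpha}\mathbf 1_{t\le3}]=O(1)$ for large $\alpha$. The factor $e^{-c_2dq^2/2}$ absorbs (13). So (12) gives $E(q)\le s^{-d}e^{o(d)}$, which is (11). ∎

### D. Proof of Theorem 8

Note that $I_\star\alpha\sigma^2=\frac12\kappa\ln\alpha$.

**Upper bound and part (b).** If $\kappa\le1$, then $\Gamma\le\frac12(1-\kappa+\varepsilon)\ln\alpha$ for large $\alpha$. Proposition 4 gives the upper bound in (a).

If $\kappa\ge1+\varepsilon$, then $\sigma>0$, and $\Gamma<0$ for large $\alpha$. Every stationary point farther than $\varepsilon$ from $\pm(\theta^*,\beta^*)$ is then a strict saddle. Proposition 2(b) proves (b).

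**Many traps with probability $e^{-o(d)}$.** Let $\kappa\le1-\varepsilon$, and condition on $(z_i,y_i)_i$. For large $\alpha$, Lemma 5(i) gives
$$\alpha D\le\tfrac12(\kappa+\varepsilon/2)\ln\alpha\le(\tfrac12-\tfrac\varepsilon4)\ln\alpha .$$
By Proposition 7 and the Paley–Zygmund inequality, the set $\mathcal A=\{G:Z\ge1/2\}$ has Gaussian measure at least $e^{-o(d)}$.

For $G'\in\mathcal A$, the bound on $W$ shows that the directions $u$ satisfying (3) have measure at least $\alpha^{-d/2}e^{-nD-o(d)}$. A cap of radius $3r/k$ has measure at most $(Cr)^{d-2}$. We can therefore choose centers $ku$ satisfying (3), at mutual distance at least $3r$, whose number is at least
$$\exp\Big\{d\Big[\ln\frac1{Cr}-\frac12\ln\alpha-\alpha D-o(1)\Big]\Big\}\ge\alpha^{(1-\kappa-\varepsilon)d/2}.$$
The last step uses $r\le K\ln\alpha/\alpha$.

**Transfer to typical data.** The Frobenius distance to $\mathcal A$ is a 1-Lipschitz function of $G$ that vanishes with probability at least $e^{-o(d)}$. By Gaussian concentration, w.h.p. there is $G'\in\mathcal A$ with $\|G-G'\|_F=o(\sqrt d)$. Let $X'$ and $\ell'$ be the design and the likelihood built from $G'$. Then
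$$\sup_{\|\theta\|\le1,\ \nu}|\ell-\ell'|\le\frac{(\|y\|+\|X\|+\|X'\|)\,\|G-G'\|_F}{n}=o(1).$$
So all the centers chosen for $G'$ satisfy (3) for the actual data, with gap $c_1r^2/8$.

Around each center, consider the cylinder
$$\{\|\theta-ku\|\le(1-\zeta)r,\ |\nu|\le\zeta\}.$$
By (3), $\ell$ does not attain its maximum over the cylinder on the side. For $\sigma>0$, Proposition 1(b) with $\delta=\zeta/4$ gives $|N_n|\le\zeta/2<\tanh\zeta$ on the cylinder. Since $\partial_\nu\ell=\sigma^2(N_n-\tanh\nu)$, the maximum is not attained at $|\nu|=\zeta$ either.

By Proposition 2(a), each cylinder contains a local maximum and a nonempty open set that EM never leaves. The cylinders are at distance at least $r$ from one another and at least $1-r$ from $\pm\theta^*$. Removing the conditioning by dominated convergence proves (a). ∎
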